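# Minimax Limits of Task-aware Local Privacy for Linear Tasks under Covariance and Radius Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-aware local differential privacy (LDP) spends a user's privacy budget on the features that a downstream task needs. For linear tasks with mean-squared error (MSE) loss, Cheng, Tang and Chinchali (2022) gave a guarantee based on two facts about the whitened data: its covariance is the identity, and it lies in a ball of radius $r$ in $\mathbb R^n$. We determine, up to universal constants, the largest reduction in loss that any pure $\epsilon$-LDP mechanism can guarantee from these facts. Let $\rho=4\sinh^2(\epsilon/2)/r^2$. The explained variance that can be guaranteed in $k$ orthogonal directions is at most of order $\min\{k,\log(1+k\rho)\}$. Along any ordered basis, one mechanism meets this limit for all $k$ at once. When $r^2\ge 2n$, a water-filling formula also gives the order of the optimal loss itself. In this worst-case sense, knowing the task improves the reduction in loss by a factor of at most $\pi/2$ as $\epsilon\to0$, but by as much as $\Theta(n/\log n)$ when $e^\epsilon\approx r^2$. The characterization extends to several linear tasks and to large-sample mean estimation.

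## 1. Introduction

Under local differential privacy (Kasiviswanathan et al., 2011), each user randomizes her own record before releasing it. If the record has many attributes and the analyst needs only a few combinations of them, it is natural to adapt the randomizer to the task. Cheng et al. (2022) did this with an encoder, Laplace noise and a decoder. For a linear task and whitened data in a ball, they found the best linear encoder and decoder in closed form. The resulting loss is the same for every distribution with the given covariance and radius, so their guarantee needs no other knowledge of the population.

We ask how far this guarantee can be improved when the mechanism is arbitrary and the available information stays the same. The classical theory of private mean estimation does not answer this. It treats the worst point of the ball, whereas here points far out in any small set of directions must be rare. A mechanism can exploit that rarity, and a hard distribution can place its rare points in subspaces of many different dimensions.

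The answer is governed by one function:
$$
\Phi(k)=\min\{k,\ \log(1+k\rho)\},\qquad \rho=\frac{\kappa}{r^2},\qquad \kappa=\frac{(e^\epsilon-1)^2}{e^\epsilon}. \tag{1}
$$
We call the reduction in loss relative to releasing nothing the *gain*, and write $\lambda_1\ge\dots\ge\lambda_n$ for the squared singular values of the whitened task matrix.

**Contributions.** Our results concern pure LDP, linear tasks and MSE loss, in the worst case over distributions with the given covariance and radius.

First, for every $n$, $r$, $\epsilon$ and task, the optimal gain has order $\sum_i\lambda_i(\Phi(i)-\Phi(i-1))$. For $\rho\le1$ this is the harmonic law
$$
\sum_i\frac{\lambda_i}{i+1/\rho}.
$$
The design of Cheng et al., calibrated to the ball, gains at most $\lambda_1\epsilon^2/(8r^2)$. For $r^2\ge2n$ we also find the order of the optimal loss (Section 4.1).

Second, we determine the value of knowing the task. Over all tasks, it multiplies the optimal gain by at most $\Theta(n\Phi(1)/\Phi(n))$, and this is attained. For $\epsilon\le1.2$, a classical task-agnostic mechanism beats the ball-calibrated design of Cheng et al. on every task (Section 4.2).

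Third, we characterize up to constants the gains that one release can guarantee to several linear tasks, a setting that Cheng et al. left for future work. We also obtain the large-sample minimax rate of weighted mean estimation under a second-moment bound and a radius bound, for every $\epsilon$ (Section 4.2). Proofs are deferred to the Appendix.

**Related Work.** 1) *Task-aware mechanisms.* Ha et al. (2026) reshape the noise of a base randomizer using the Jacobian of the task. For a known scalar distribution, Ghazi et al. (2023) show that randomized response on bins is optimal, and Kumar and Kargaran (2026) study how to learn such a mechanism. Edmonds et al. (2020) characterize the local sample complexity of linear queries at high privacy by factorization norms. The preprint *Releasing One Private State* (2026) studies the price of an unknown task on a finite state space. We know of no earlier result that matches upper and lower bounds in the present model for all task spectra, radii and budgets.

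2) *Mean estimation on a ball.* Duchi et al. (2018) introduced the hemisphere mechanism and showed that Laplace noise loses a factor of the dimension. Bhowmick et al. (2018) and Duchi and Rogers (2019) found the rate for large $\epsilon$. Asi et al. (2022) proved that the PrivUnit mechanism is optimal among unbiased randomizers on the sphere and introduced a Gaussian version. We use hemisphere and Gaussian-cap sampling as components. What is new is the way we combine many scales and subspaces within one budget. The scalar case of our loss formula has the exponent $e^{-2\epsilon/3}$ of the staircase mechanism (Geng and Viswanath, 2016).

3) *Information bounds.* Barnes et al. (2020) bound the trace of the private Fisher information and apply the van Trees inequality. For large $\epsilon$ their bound grows like $e^\epsilon$ for scores of bounded variance and like $\epsilon$ for sub-Gaussian scores. Our Lemma 4.1 interpolates between these behaviors, using the entropy proof of the level-1 inequality (Impagliazzo et al., 2014). We then control all leading partial traces with a single distribution.

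## 2. Background and Motivating Example

### 2.1 Background

**$\epsilon$-LDP.** Let $B_r$ be the centered Euclidean ball of radius $r$ in $\mathbb R^n$. A mechanism $\mathcal M$ is a Markov kernel from $B_r$ to a standard Borel space. It is $\epsilon$-LDP if $\Pr[\mathcal M(h)\in E]\le e^\epsilon\Pr[\mathcal M(h')\in E]$ for all $h,h'\in B_r$ and all events $E$. Logarithms are natural, and $\asymp$ means equality up to universal constant factors.

**The linear-Laplace design.** Let $h\in B_r$ have mean zero and covariance $I$, let the task be $h\mapsto Ph$, and let $A=P^\top P\ne0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Cheng et al. (2022, Propositions 4.4–4.6) optimize a linear encoder and a linear decoder around Laplace noise calibrated to $B_r$. The optimal loss is $\operatorname{Tr}A-\mathcal G_{\rm Lap}$, where
$$
\mathcal G_{\rm Lap}=\max_{s_i\ge0,\ \sum s_i=1}\ \sum_i\frac{\lambda_is_i}{s_i+8r^2/\epsilon^2}\ \le\ \frac{\lambda_1\epsilon^2}{8r^2}. \tag{2}
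$$

### 2.2 Motivating Example

Take $r^2=n$ and consider two populations. In the sparse one, $h$ is uniform on $\{\pm re_1,\dots,\pm re_n\}$. In the dense one, $h$ is uniform on $\{\pm1\}^n$. The linear-Laplace design performs identically on both, but they are hard for different reasons.

In the sparse population, only one user in $n$ has a nonzero first attribute. Reports from the other users mask her report, and the explained variance of that attribute is $O(e^\epsilon/n)$. In the dense population any single attribute is easy to report, but the explained variance of all attributes together is $O(\epsilon)$.

Between them lie populations in which $k$ attributes become nonzero together, with probability $k/r^2$. Each gives a constraint of order $\log(1+k\rho)$. We will show that, apart from the trivial bound $k$, there are no other constraints up to constant factors.

## 3. Problem Formulation

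Assume $r^2\ge n$. Let $\mathcal P$ be the set of distributions on $B_r$ with $\mathbb Eh=0$ and $\mathbb Ehh^\top=I$. Let $\mathcal P_\le$ be the larger set of distributions on $B_r$ with $\mathbb Ehh^\top\preceq I$ and arbitrary mean. For a mechanism whose decoded output is $\hat h$, define
$$
\mathcal L(\mathcal M,\mathcal D;A)=\mathbb E\,(\hat h-h)^\top A(\hat h-h),\qquad \mathcal G(\mathcal M,\mathcal D;A)=\operatorname{Tr}A-\mathcal L(\mathcal M,\mathcal D;A).
$$
The best possible guarantees are
$$
\mathcal L^\star(A)=\inf_{\mathcal M\ \epsilon\text{-LDP}}\ \sup_{\mathcal D\in\mathcal P}\mathcal L(\mathcal M,\mathcal D;A),\qquad \mathcal G^\star(A)=\operatorname{Tr}A-\mathcal L^\star(A).
$$
A constant-factor estimate of one does not give a constant-factor estimate of the other, so we study both.

**Benchmarks.** The first benchmark is (2). The second is the best *task-agnostic* guarantee, for which the mechanism may know the eigenvalues of the task but not its directions:
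$$
\mathcal G^\circ(A)=\sup_{\mathcal M\ \epsilon\text{-LDP}}\ \inf_{U\text{ orthogonal}}\ \inf_{\mathcal D\in\mathcal P}\mathcal G(\mathcal M,\mathcal D;UAU^\top).
$$
The *value of task-awareness* is $\mathcal V=\sup_A\mathcal G^\star(A)/\mathcal G^\circ(A)$.

## 4. Analysis

### 4.1 A Single Linear Task with MSE Loss

**Contents.** Proposition 4.2 constructs a hard distribution, and Proposition 4.4 constructs a matching mechanism. Theorem 4.5 describes the error matrices that can be guaranteed. Theorems 4.6 and 4.8 give the optimal gain and loss.

**Detailed Analysis.** Fix an orthonormal basis and partition the coordinates into blocks. The *block distribution* selects each block $J$ with probability $|J|/r^2$, and selects no block with the remaining probability. The coordinates of the selected block are independent uniform signs times $r/\sqrt{|J|}$, and all other coordinates are zero. This distribution is symmetric and belongs to $\mathcal P$.

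For an output $z$, write $g_i=\mathbb E(\mathbb E[h_i\mid z])^2$ for the explained variance of coordinate $i$.

**Lemma 4.1 (Explained variance of a rare block).** *Under a block distribution, every $\epsilon$-LDP mechanism satisfies $\sum_{i\in J}g_i\le2\log(1+|J|\rho)$ for each block $J$.*

A mechanism can serve different blocks at the same time, because they are active for different users. We therefore choose block sizes for which the bound of the lemma doubles from one block to the next.

**Proposition 4.2 (One distribution that is hard at every rank).** *For every ordered orthonormal basis there is a block distribution $\mathcal D^\star$ under which every $\epsilon$-LDP mechanism satisfies $\sum_{i\le k}g_i\le8\Phi(k)$ for all $k\le n$.*

For the mechanism, we first build an unbiased sampler and then hide it in input-independent noise. This is the blanket decomposition of Balle et al. (2019), used as a construction. Put $H=e^\epsilon-1$, so that $\kappa\le H$.

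**Lemma 4.3 (Privatizing a dominated sampler).** *Suppose that the probability kernel $\nu_h$ has mean $h$ and satisfies $\nu_h\le\mu$ for all $h\in B_r$, where $\mu$ is a symmetric measure of finite mass $\beta$. Let $\Sigma_h$ and $\Sigma_\mu$ be their second-moment matrices, assumed finite. Draw $y\sim(H\nu_h+\mu)/(H+\beta)$ and set $T=(1+\beta/H)y$. Then $T$ is $\epsilon$-LDP, $\mathbb E[T\mid h]=h$, and*
$$
\mathbb E[TT^\top\mid h]=(1+\beta/H)(\Sigma_h+\Sigma_\mu/H). \tag{3}
$$

For $\|u\|\le R$ and an integer $b\ge1$, let $\mathsf S(u;R,b)$ be the law of the average of $b$ independent vectors, each with density $1+\frac{\|u\|}{R}\operatorname{sign}\langle u,y\rangle$ relative to $N(0,\frac\pi2R^2I)$. Each vector has mean $u$, second moment $\frac\pi2R^2I$ and density at most $2$. Hence
$$
\mathsf S(u;R,b)\text{ has mean }u\text{ and covariance}\preceq\tfrac{\pi R^2}{2b}I,\qquad \mathsf S(u;R,b)\le2^b\,N\!\left(0,\tfrac{\pi R^2}{2b}I\right). \tag{4}
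$$
For $j\ge0$ define
$$
\tau_j=\kappa\,2^{-8\cdot2^j},\qquad k_j=\max\{2^j,\lceil r^2/\tau_{j+1}\rceil\},\qquad \mathcal T_j=\{\tau_j2^{-i}:i=0,\dots,8\cdot2^j+j\}.
$$
Let $M$ be the least $m\ge0$ with $\tau_{m+1}\le1$. Then $k_M\ge n$, so after padding with zeros we can split $h$ into consecutive blocks $h^{(0)},\dots,h^{(M)}$ of sizes $k_0,\dots,k_M$.

> **Algorithm 1: Multiscale $\epsilon$-LDP mechanism**
>
> 1. Compute $s_j=\|h^{(j)}\|^2/k_j$. Let the *level* $\ell$ be the largest $m\le M$ with $\max_js_j\le\tau_m$.
> 2. For each $j\le\ell$, let $t_j$ be the smallest element of $\mathcal T_\ell$ with $t_j\ge s_j$.
> 3. Let $\nu_h$ be the product of $\mathsf S(h^{(j)};\sqrt{k_jt_j},2^j)$ over $j\le\ell$ and of $\mathsf S(h^{(>\ell)};r,1)$. Here $h^{(>\ell)}$ concatenates the remaining blocks, if any.
> 4. For every $m\le M$ and $t\in\mathcal T_m^{m+1}$, form the corresponding product of the centered Gaussians in (4), with weight $2^{2^{m+1}}$. Let $\mu$ be the sum of these measures.
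> 5. Apply Lemma 4.3 and discard the padded coordinates.

An unusually large input receives a low level. This limits the total weight of the large Gaussians in $\mu$, which every user must sometimes output.

**Proposition 4.4 (Guarantee of Algorithm 1).** *Let $V$ be the $n\times n$ diagonal matrix with entry $k_j/2^j$ on block $j$. Algorithm 1 is $\epsilon$-LDP and unbiased, and $\mathbb ETT^\top\preceq128V$ for every $\mathcal D\in\mathcal P_\le$. Moreover, $\sum_{i\le k}1/V_{ii}\ge2^{-17}\Phi(k)$ for all $k\le n$.*

Put $c_0=2^{-24}$ and define the compact convex set
$$
\mathcal K=\{G\succeq0:\ \text{the $k$ largest eigenvalues of $G$ sum to at most }\Phi(k)\text{ for all }k\le n\}.
$$

**Theorem 4.5 (Error matrices that can be guaranteed).**

*(a) For each $G\in c_0\mathcal K$ there is an $\epsilon$-LDP mechanism with $\mathbb E[\hat h\mid h]=Gh$ and with $\mathbb E\hat h\hat h^\top\preceq G$ for all $\mathcal D\in\mathcal P_\le$. It satisfies*
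$$
\mathbb E(\hat h-h)(\hat h-h)^\top\preceq I-G\quad\text{for all }\mathcal D\in\mathcal P. \tag{5}
$$

*(b) If $G\succeq0$ and some $\epsilon$-LDP mechanism satisfies (5), then $G\in2\mathcal K$.*

Let $\varphi_i=\Phi(i)-\Phi(i-1)$. This sequence is nonincreasing because $\Phi$ is concave.

**Theorem 4.6 (Optimal gain).** *For all $r^2\ge n$, $\epsilon>0$ and $A$,*
$$
c_0\sum_i\lambda_i\varphi_i\ \le\ \mathcal G^\star(A)\ \le\ 8\sum_i\lambda_i\varphi_i.
$$
*The upper bound holds on one fixed distribution in $\mathcal P$, even for mechanisms that know it. If $\rho\le1$, then $\mathcal G^\star(A)\asymp\sum_i\lambda_i/(i+1/\rho)$.*

The mechanism in this theorem uses only the ordered eigenvectors of $A$, and not its eigenvalues. Our constants are generous, but the constant in Lemma 4.1 is sharp.

**Proposition 4.7 (Sharp constant for projections).** *Let $A$ be an orthogonal projection of rank $k$. Along any sequence of parameters with $k\rho\to\infty$ and $\log(k\rho)=o(k)$, we have $\mathcal G^\star(A)=(2+o(1))\log(k\rho)$.*

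**From gain to loss.** When $\rho$ is large, the loss can be far smaller than $\operatorname{Tr}A$ and needs its own analysis. Let $\theta>0$ be the unique solution of
$$
\log\frac{\lambda_1}{\theta}+\frac12\sum_{i:\lambda_i>\theta}\log\frac{\lambda_i}{\theta}=\log\rho,\qquad\text{and put}\quad S=\sum_i\min\{\lambda_i,\theta\}. \tag{6}
$$
This is reverse water-filling at rate $\log\rho$, with one extra term. That term pays for the occasional false report that pure LDP requires.

**Theorem 4.8 (Optimal loss).** *For all $r^2\ge n$, $\epsilon>0$ and $A$,*
$$
10^{-6}\,(1-n/r^2)\,S\ \le\ \mathcal L^\star(A)\ \le\ 49\,S.
$$
*The lower bound holds on one fixed distribution in $\mathcal P$. In particular, $\mathcal L^\star(A)\asymp S$ when $r^2\ge2n$.*

Some slack between $r^2$ and $n$ is necessary. For $n=r=\lambda_1=1$ the input is a sign, so $\mathcal L^\star\le4e^{-\epsilon}$, whereas $S\asymp e^{-2\epsilon/3}$.

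### 4.2 Unknown Tasks, Several Tasks and Many Users

Let $\gamma_n=n(\mathbb E|\omega_1|)^2$, where $\omega$ is uniform on the unit sphere. Writing a standard Gaussian vector as its norm times $\omega$ shows that $\gamma_n\ge2/\pi$ and $\gamma_n\to2/\pi$.

**Theorem 4.9 (Value of task-awareness).**

*(a) We have $\mathcal G^\circ(A)\asymp\operatorname{Tr}A\cdot\Phi(n)/n$ and $\mathcal V\asymp n\Phi(1)/\Phi(n)$. Thus $\mathcal V=O(1)$ when $n\rho\le1$. The largest order of $\mathcal V$ over $\epsilon$ is $n/\log(1+n)$, attained at $\rho=1$.*

*(b) For all $r^2\ge n$ and $\epsilon>0$,*
$$
\frac{4}{(e^\epsilon+1)^2\,\gamma_n}\le\mathcal V\le\frac{e^\epsilon+1}{2\gamma_n}.
$$
*Hence $\mathcal V\to1/\gamma_n\le\pi/2$ as $\epsilon\to0$.*

*(c) For $\epsilon\le1.2$, one mechanism that does not depend on $A$ has gain greater than $\mathcal G_{\rm Lap}\cdot\operatorname{Tr}A/\lambda_1$ for every $A$ and every $\mathcal D\in\mathcal P$.*

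For several tasks, the design problem reduces to convex feasibility.

**Corollary 4.10 (Several tasks).** *Fix tasks $A_1,\dots,A_m$ and targets $b_1,\dots,b_m\ge0$. Consider $\epsilon$-LDP releases that give each task $t$ gain at least $b_t$ for all $\mathcal D\in\mathcal P$, where each task may use its own decoder. Such a release exists if some $G\in c_0\mathcal K$ satisfies $\operatorname{Tr}(A_tG)\ge b_t$ for all $t$. It exists only if some $G\in8\mathcal K$ does.*

Finally, let $N$ users hold independent samples from an unknown $\mathcal D\in\mathcal P_\le$. Each sends one message through an $\epsilon$-LDP mechanism, which may depend on earlier messages and public randomness. Let $\mathcal R_N(A)$ be the minimax risk of estimating $\mathbb Eh$ in the quadratic loss defined by $A$.

**Theorem 4.11 (Weighted mean estimation).** *Let $W(A)=\inf\{\operatorname{Tr}(AG^{-1}):G\in\mathcal K,\ G\succ0\}$. For all $r^2\ge n$, $\epsilon>0$ and $N\ge40r^2n^2/\Phi(n)$,*
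$$
\frac{W(A)}{17N}\le\mathcal R_N(A)\le\frac{W(A)}{c_0N}.
$$
*The upper bound is non-interactive and holds for every $N$.*

For $A=I$ and $r^2=n$, this has the familiar order $nr^2/(N\min\{\epsilon^2,\epsilon,n\})$.

## 5. Evaluation

We compare the guarantees analytically. Let $r^2=2n$ and let the task be a projection of rank $k$. Equation (2) and Theorems 4.6 and 4.9 give the following orders for the gain.

| Budget | Linear-Laplace | Best task-agnostic | Best task-aware |
|---|---|---|---|
| $\epsilon\le1$ | $\epsilon^2/n$ | $k\epsilon^2/n$ | $k\epsilon^2/n$ |
| $1\le\epsilon\le\log n$ | $\epsilon^2/n$ | $k\epsilon/n$ | $\log(1+ke^\epsilon/n)$ |
| $k=e^\epsilon=\sqrt n$ | $(\log n)^2/n$ | $(\log n)/\sqrt n$ | $1$ |

When $\rho\ge1$, the optimal loss has order $k\rho^{-2/(k+2)}$. The linear-Laplace loss is $k/(1+\epsilon^2/(16kn))$.

Another natural approach projects onto the task subspace and applies an optimal unbiased randomizer for the ball. For $1\le\epsilon\le k$ its worst-case variance has order $kr^2/\epsilon$. After shrinkage, that bound certifies a gain of only order $k\epsilon/n$.

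Treating all directions of a chosen subspace equally is also insufficient in general. Take $\rho=1$ and $\lambda_i=1/\log(1+i)$. The optimal gain has order $\log\log n$ for large $n$. If $G$ in (5) is a multiple of a rank-$k$ projection, Theorem 4.5(b) gives $\operatorname{Tr}(AG)\le\frac{2\Phi(k)}{k}\sum_{i\le k}\lambda_i=O(1)$.

**Limitations.** The results are worst-case over the stated classes. On a particular distribution, task-awareness can be worth more than $\mathcal V$, so they do not contradict the experiments of Cheng et al. The universal constants are large and unoptimized, and we make no claim about the practical performance of Algorithm 1.

## 6. Conclusion and Future Work

For linear tasks with MSE loss, the function $\Phi$ determines up to constants how much variance a pure LDP release can be guaranteed to explain from the covariance and radius alone. At high privacy, the guarantee of Cheng et al. can be improved by the effective rank $\operatorname{Tr}A/\lambda_1$ without knowing the task. Knowing the task can be worth more than a constant factor only when $e^\epsilon$ is much larger than $r^2/n$.

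It remains open to find sharp constants for general spectra, the order of the loss as $r^2$ approaches $n$, and the analogue of $\Phi$ for approximate LDP.

## A. Appendix

We use two standard facts throughout.

First, fix a prior $\mathcal D$ and an $\epsilon$-LDP mechanism. Let $w(h,z)$ be the density of the joint law of $(h,z)$ relative to the product of its marginals. The posterior given $z$ is $w(\cdot,z)\mathcal D$, and $w$ integrates to $1$ in each variable. With $a(z)=\operatorname{ess\,inf}_hw(h,z)$, privacy gives, almost everywhere,
$$
a(z)\le w(h,z)\le e^\epsilon a(z),\qquad e^{-\epsilon}\le a(z)\le1. \tag{7}
$$

Second, relative entropy from a product measure is at least the sum of the marginal relative entropies. With Pinsker's inequality, this gives, for every law $\nu$ of $\sigma\in\{\pm1\}^d$,
$$
\mathrm{KL}(\nu\,\|\,\text{uniform})\ge\tfrac12\|\mathbb E_\nu\sigma\|^2. \tag{8}
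$$

### A.1 Proof of Lemma 4.1

Let $C$ be the event that $J$ is selected, and let $p=|J|/r^2$. On $C$ we have $h_J=\sigma/\sqrt p$ with $\sigma$ uniform. Fix $z$ and set $u(h)=w(h,z)-a(z)\in[0,H]$ and $\bar u=\mathbb E_{\mathcal D}[u\mid C]$. Since $\sigma$ has mean zero,
$$
\mathbb E[h_J\mid z]=\sqrt p\ \mathbb E_{\mathcal D}[\sigma u\mid C].
$$
This vanishes if $\bar u=0$. Otherwise $u/\bar u$ is a probability density relative to $\mathcal D(\cdot\mid C)$, bounded by $H/\bar u$. Put $x=p\bar u\le1$. By (8),
$$
\|\mathbb E[h_J\mid z]\|^2\le2p\bar u^2\log\frac H{\bar u}=2\bar u\,x\log\frac{pH}{x}\le2\bar u\log(1+pH).
$$
The last step uses $t\log(1+s)\le\log(1+ts)$ for $t\in[0,1]$ and $s\ge0$.

By (7), $\mathbb E_z\bar u=1-\mathbb E_za\le1-e^{-\epsilon}$. The same concavity inequality and the identity $(1-e^{-\epsilon})H=\kappa$ give $\sum_{i\in J}g_i\le2\log(1+p\kappa)$. ∎

### A.2 Proof of Proposition 4.2

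Let $F(d)=\log(1+d\rho)$, and let $d_j$ be the largest integer with $F(d_j)\le2^jF(1)$. Thus $d_0=1$. Use consecutive blocks of sizes $d_0,d_1,\dots$, truncating the last one at $n$.

For $k=1$, Lemma 4.1 gives $g_1\le2F(1)$. If $k$ lies in block $j\ge1$, then $k>d_{j-1}$, so $F(k)>2^{j-1}F(1)$. Applying the lemma to blocks $0,\dots,j$ gives
$$
\sum_{i\le k}g_i\le2\sum_{l=0}^j2^lF(1)<8F(k).
$$
Since each $g_i\le1$, the sum is also at most $k$. ∎

### A.3 Proof of Lemma 4.3

We have $\mu\le H\nu_h+\mu\le e^\epsilon\mu$, and the normalizer $H+\beta$ does not depend on $h$. This proves privacy. Since $\mu$ is symmetric, $y$ has mean $Hh/(H+\beta)$. Its second moment is $(H\Sigma_h+\Sigma_\mu)/(H+\beta)$. Rescaling gives both formulas. ∎

### A.4 Proof of Proposition 4.4

Work in the padded space. Put $v_j=k_j/2^j\ge1$ and $f_m=2^{-m}\tau_{m+1}=\min\mathcal T_m$. For $\mathcal D\in\mathcal P_\le$,
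$$
\mathbb Es_j\le1,\qquad s_j\le r^2/k_j\le\tau_{j+1}.
$$
In particular, the level is well defined. By (4), $\nu_h$ has mean $h$. At level $m$ the parameters $b$ of its factors sum to at most $2^{m+1}$, so $\nu_h\le\mu$. Privacy and unbiasedness follow from Lemma 4.3.

*The distribution of the level.* If $\ell=m<M$, then some $s_j>\tau_{m+1}$, which forces $j<m$. Markov's inequality gives $\tau_{m+1}\Pr[\ell=m]\le m$. For $m=M$ we have $\tau_{M+1}\le1$. Hence
$$
\mathbb Ef_\ell\le\sum_{m\ge0}(m+1)2^{-m}=4.
$$

*The second moment of $\nu_h$.* Suppose $\ell=m$. On a block $j\le m$, the variance bound in (4) is $\frac\pi2v_jt_j$, and $t_j\le2s_j+f_m$. On a block $j>m$ it is $\frac\pi2r^2$, and
$$
r^2\le v_j2^j\tau_{j+1}\le v_j2^{\,j-8\cdot2^j}\tau_{m+1}\le v_jf_m. \tag{9}
$$
Therefore $\Sigma_h\preceq hh^\top+\frac\pi2\bigoplus_jv_j(2s_j+f_\ell)I_{k_j}$. Taking expectations gives $\mathbb E\Sigma_h\preceq(1+3\pi)V\preceq11V$.

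*The measure $\mu$.* Its level-$m$ terms have total mass
$$
N_m=(8\cdot2^m+m+1)^{m+1}\,2^{2^{m+1}}\le2^{(m+4)(m+1)+2^{m+1}}\le2^{7\cdot2^m},
$$
because $(m+4)(m+1)\le5\cdot2^m$. By (9) and $t_j\le\tau_m$, each of their Gaussians has covariance at most $\frac\pi2\tau_mV$. Since
$$
\sum_mN_m\tau_m\le\kappa\sum_{m\ge0}2^{-2^m}\le\kappa,
$$
we get $\Sigma_\mu\preceq\frac\pi2\kappa V$. If $M\ge1$, then $\tau_m>1$ for all $m\le M$, so $\beta=\sum_{m\le M}N_m\le\kappa\le H$. If $M=0$, then $\beta=36$.

*The second moment of $T$.* If $\beta\le H$, then (3) gives $\mathbb ETT^\top\preceq2(11+\pi/2)V$. Otherwise $H<\beta=36$. In that case we use $\Sigma_h\preceq\Sigma_\mu$ in (3):
$$
\mathbb ETT^\top\preceq\frac{H+\beta}{H}\cdot\frac{e^\epsilon}{H}\cdot\frac\pi2\kappa V=\frac\pi2(H+\beta)V\preceq36\pi V.
$$
Both bounds are at most $128V$.

*Partial sums.* Either $k_j=2^j$, or $k_j=\lceil2^{16\cdot2^j}/\rho\rceil\ge2$ and hence $k_j\rho\le2\cdot2^{16\cdot2^j}$. In both cases $\Phi(k_j)\le13\cdot2^j$.

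Suppose $k$ lies in block $j\ge1$. The earlier blocks contribute $2^j-1$ to $\sum_{i\le k}1/V_{ii}$. Since $\Phi$ is increasing and subadditive, $\Phi(k)\le13(2^{j+1}-1)\le39(2^j-1)$.

If $k$ lies in block $0$, the sum is $k/k_0$. This equals $k$ when $k_0=1$, and it is at least $2^{-17}k\rho$ otherwise. The claim follows from $\Phi(k)\le\min\{k,k\rho\}$. ∎

### A.5 Proof of Theorem 4.5

(a) Call $G\succeq0$ *realizable* if some $\epsilon$-LDP mechanism has $\mathbb E[\hat h\mid h]=Gh$ and $\mathbb E\hat h\hat h^\top\preceq G$ on $\mathcal P_\le$. Expanding the error matrix shows that such a mechanism satisfies (5). Realizability is preserved by three operations:

- convex combinations, by choosing a mechanism at random;
- orthogonal conjugation, by rotating the input and output;
- replacing a diagonal $G$ by $DG$ for diagonal $0\preceq D\preceq I$, by releasing $D\hat h$, since $DGD\preceq DG$.

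By Proposition 4.4, $G_0=V^{-1}/128$ is realized by $\hat h=G_0T$. If $G\in c_0\mathcal K$, then for each $k$ the sum of its $k$ largest eigenvalues is at most that of $G_0$. By the standard characterization of weak majorization (Marshall et al., 2011), the eigenvalue vector of $G$ is coordinatewise at most a convex combination of permutations of the diagonal of $G_0$. So $G$ is realizable.

(b) Work in an ordered eigenbasis of $G$, and use a block distribution that has $\{1,\dots,k\}$ as a block. The posterior mean minimizes MSE, so (5) gives $G_{ii}\le g_i\le1$. Lemma 4.1 then gives $\sum_{i\le k}G_{ii}\le2\Phi(k)$. ∎

### A.6 Proof of Theorem 4.6

Work in an ordered eigenbasis of $A$. Since $\operatorname{diag}(\varphi)\in\mathcal K$, Theorem 4.5(a) gives the lower bound. Under $\mathcal D^\star$, with $\lambda_{n+1}=0$, every mechanism has gain at most
$$
\sum_i\lambda_ig_i=\sum_k(\lambda_k-\lambda_{k+1})\sum_{i\le k}g_i\le8\sum_k(\lambda_k-\lambda_{k+1})\Phi(k)=8\sum_i\lambda_i\varphi_i.
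$$
If $\rho\le1$, then $\varphi_i=\int_{i-1}^i\frac{dx}{x+1/\rho}$, which lies between $1/(i+1/\rho)$ and $2/(i+1/\rho)$. ∎

### A.7 Proof of Proposition 4.7

Lemma 4.1 gives the upper bound. For the lower bound, let $u\in\mathbb R^k$ be the projected input. Fix $\delta\in(0,1)$ and put $x=\sqrt{2(1-\delta)\log(k\rho)}$.

Use the radii $r(1+\delta)^{-j}$, $j\ge0$, stopping at the first whose square is at most $\delta k$. There are $O_\delta(r^2/k)$ of them, and their squares sum to $O_\delta(r^2)$. Let $R(u)$ be the smallest one that is at least $\|u\|$. Then
$$
\mathbb ER(u)^2\le(1+\delta)^2k+\delta k\le(1+4\delta)k.
$$

Let $\zeta$ be a standard normal variable and write $R=R(u)$. For $u\ne0$ choose $t$ with $\mathbb E[\zeta\mid\zeta\ge t]=x\|u\|/R$. Necessarily $t\le x$. Let $\nu_u$ be $N(0,R^2x^{-2}I)$ conditioned on $\langle y,u\rangle\ge t\|u\|R/x$. For $u=0$, do not condition. Then $\nu_u$ has mean $u$. Its covariance is at most $R^2x^{-2}I$, because one-sided truncation reduces the variance of a normal variable.

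Put $q=\Pr[\zeta\ge x]$, so that $1/q=o(k\rho)$. Every $\nu_u$ is dominated by $\mu=q^{-1}\sum_RN(0,R^2x^{-2}I)$, where the sum runs over all the radii. This measure has $\beta=o(\kappa)$ and $\Sigma_\mu=o(\kappa k/x^2)I$.

Since $x^2=o(k)$, equation (3) gives $\mathbb ETT^\top\preceq vI$ with $v=(1+4\delta+o(1))k/x^2$. The estimate $T/v$ has gain at least $k/v$. Letting $\delta\to0$ completes the proof. ∎

### A.8 Proof of Theorem 4.8

Work in an ordered eigenbasis of $A$. Put $\Pi=\prod_{\lambda_i>\theta}\sqrt{\lambda_i/\theta}$, so that (6) reads
$$
\lambda_1\Pi=\rho\theta. \tag{10}
$$

**Upper bound.** Let $k$ be the number of eigenvalues greater than $9\theta$. Estimate every later coordinate by zero, at a cost of at most $9\sum_{i>k}\min\{\lambda_i,\theta\}$. If $k=0$ we are done. Otherwise let $u=h_{1:k}$ and $\|u\|_A^2=\sum_{i\le k}\lambda_iu_i^2$.

Let $\mathcal N$ be a maximal subset of the Euclidean unit ball of $\mathbb R^k$ that is $3\sqrt\theta$-separated in $\|\cdot\|_A$. The open $\|\cdot\|_A$-balls of radius $\frac32\sqrt\theta$ around its points are disjoint. Their semiaxes are $\frac32\sqrt{\theta/\lambda_i}\le\frac12$, so they lie in the Euclidean ball of radius $\frac32$. Comparing volumes gives $|\mathcal N|\le\Pi$.

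Use the radii $R_j=2^{-j}r$ for $0\le j\le j^*$, where $j^*$ is the least index with $R_{j^*}^2\le k$. Then $j^*+1\le2r^2/k$ and $\sum_jR_j^2\le\frac43r^2$. The codebook $\bigcup_jR_j\mathcal N$ contains a point $c$ with $\|u-c\|_A^2\le9\theta(4\|u\|^2+k)$. So the nearest codeword has expected error at most $45k\theta$.

Apply randomized response, giving weight $e^\epsilon$ to the nearest codeword and weight $1$ to every other one. Each other codeword has probability at most $e^{-\epsilon}$. Also $\mathbb E\|u-c\|_A^2\le\lambda_1(k+\|c\|^2)$ for every fixed $c$. By (10), false reports cost at most
$$
e^{-\epsilon}\lambda_1\Pi\sum_j(k+R_j^2)\le\tfrac{10}3e^{-\epsilon}r^2\rho\,\theta\le\tfrac{10}3\theta.
$$
The total loss is at most $49S$.

**Lower bound: reductions.** Let $\mathcal D'\in\mathcal P_\le$ be symmetric with second moment $\Sigma$, and let $t=1-n/r^2$. Write $I-t\Sigma=\sum_i\eta_iu_iu_i^\top$ with orthonormal $u_i$. Add to $t\mathcal D'$ a mass $\eta_i/(2r^2)$ at each of $\pm ru_i$. The added mass is at most $1-t$, and we put any remainder at $0$. The result belongs to $\mathcal P$ and dominates $t\mathcal D'$.

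It therefore suffices to prove the following claim:

> If every symmetric distribution in $\mathcal P_\le$ admits an $\epsilon$-LDP mechanism with loss at most $L$, where $L>0$, then $S<10^6L$.

For $\rho\le1$ we have $S=\operatorname{Tr}A$, and increasing $\epsilon$ preserves the hypothesis. So assume $\rho\ge1$. Then $\theta\le\lambda_1$ and $e^\epsilon\le\kappa+2\le3\rho r^2$. From now on, let $k\ge1$ be the number of eigenvalues that are at least $\theta$.

**Posterior estimates.** Let $\xi\in\mathbb R^k$ have independent coordinates, each uniform on $[-1,-\frac12]\cup[\frac12,1]$. Its density is $1$ on its support. Let $\sigma$ be an independent uniform vector in $\{\pm1\}^d$, where $d=0$ is allowed.

Consider a symmetric prior with an event $C$ of probability $p$. Suppose that on $C$ the input is a one-to-one function of $(\xi,\sigma)$ with $h_{1:k}=\sqrt{q/p}\,\xi$. For a mechanism with loss at most $L$, define
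$$
\alpha(z)=\Pr[C\mid z],\qquad D(z)=\sum_{i\le k}\lambda_i\operatorname{Var}(\xi_i\mid z,C),\qquad\bar\sigma(z)=\mathbb E[\sigma\mid z,C].
$$
We claim that
$$
\mathbb E[D\mid C]\le\frac Lq,\qquad\mathbb E[a\mid C]\le\frac{8L}{q\lambda_1}, \tag{11}
$$
and that, almost surely,
$$
\log\Pi-\frac k2\log\frac{2\pi eD}{k\theta}+\frac{\|\bar\sigma\|^2}2\le\log\frac{3\rho r^2p\,a}{\alpha}. \tag{12}
$$

The first part of (11) follows by counting only the loss on $C$. For the second, write $\operatorname{Var}(h_1\mid z)$ as half the expected squared difference of two independent posterior draws. The posterior dominates $a(z)$ times the prior, and the prior has mean zero. Hence
$$
\operatorname{Var}(h_1\mid z)\ge\frac a2\,\mathbb E[h_1^2\mid z]\ge\frac{a\alpha q}{8p}.
$$
Now take expectations, using $\mathbb E[a\alpha]=p\,\mathbb E[a\mid C]$ and $\mathbb E\operatorname{Var}(h_1\mid z)\le L/\lambda_1$.

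For (12), consider the relative entropy of the posterior given $(z,C)$ from the prior given $C$. The density is $pw/\alpha\le pe^\epsilon a/\alpha$, so the relative entropy is at most the right side of (12). It is at least the sum of the relative entropies of $\xi$ and $\sigma$, and (8) handles $\sigma$. The term for $\xi$ is minus its differential entropy. By the Gaussian maximum-entropy bound and the AM–GM inequality, that term is at least
$$
-\frac12\sum_{i\le k}\log\big(2\pi e\operatorname{Var}(\xi_i\mid z,C)\big)\ge\log\Pi-\frac k2\log\frac{2\pi eD}{k\theta}.
$$

**Coordinates above the water level.** Take $p=k/r^2$, $q=1$ and $d=0$. Set all later coordinates to zero, and set $h=0$ off $C$. This prior is symmetric and lies in $\mathcal P_\le$.

Let $x=L/(k\theta)$, and suppose that $x\le1/1100$. For $i\le k$, the two-draw formula gives $\operatorname{Var}(h_i\mid z)\ge\alpha(1-\alpha)/(4p)$. Hence $\mathbb E[1-\alpha\mid C]\le4x$. By this bound, (11) and Markov's inequality, each of the conditions
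$$
\alpha\ge\tfrac12,\qquad D\le4L,\qquad a\le32L/\lambda_1
$$
fails with probability at most $1/4$ given $C$. At an output satisfying all three, (10) and (12) give
$$
1\le192\,k^2x\,(8\pi ex)^{k/2}\le192\,x\,k^24^{-k}<1.
$$
This contradiction shows that
$$
k\theta\le1100L. \tag{13}
$$

**Coordinates below the water level.** Let $m=\max\{400k,\lceil L/\theta\rceil\}$ and $d_j=2^jm$. For each $j\ge0$ with $2d_j\le n$, put
$$
J_j=\{d_j+1,\dots,2d_j\},\qquad p_j=d_j/r^2,\qquad q_j=k/(2d_j).
$$
Take disjoint events $C_j$ with probabilities $p_j$, which sum to at most $n/r^2$. On $C_j$ set
$$
h_{1:k}=\sqrt{q_j/p_j}\ \xi,\qquad h_{J_j}=\sigma/\sqrt{2p_j},
$$
and set all other coordinates to zero. Off these events set $h=0$. Then $\|h\|\le r$, and the second-moment matrix is diagonal. Its entries are at most $1$ because $\sum_jq_j\le k/m$. So this symmetric prior lies in $\mathcal P_\le$.

Fix a mechanism with loss at most $L$ for this prior. Fix $j$ and drop the subscript. We show that the explained variance of the block,
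$$
\mathbb E\|\mathbb E[h_J\mid z]\|^2=\tfrac12\,\mathbb E[\alpha\|\bar\sigma\|^2\mid C],
$$
is at most $d/4$.

Otherwise the variable $\alpha\|\bar\sigma\|^2/d\in[0,1]$ has mean greater than $1/2$ given $C$. It is then at least $1/4$ with conditional probability at least $1/3$. Apply Markov's inequality with factor $8$ to both parts of (11), and use $L\le d\theta$. With positive probability,
$$
\alpha\ge\tfrac14,\qquad\|\bar\sigma\|^2\ge\tfrac d4,\qquad D\le\frac{16d^2\theta}{k},\qquad a\le\frac{128d^2\theta}{\lambda_1}.
$$
Then (10) and (12) give
$$
d/8\le\log(1536\,d^3)+k\log(17d/k).
$$
Since $d\ge400k$, the right side is less than $0.09\,d$, which is a contradiction.

The total variance of block $J_j$ is $d_j/2$, so the block contributes at least $\lambda_{2d_j}d_j/4$ to the loss. Grouping the indices $i>2m$ into the intervals $(2d_j,4d_j]$ gives
$$
\sum_{i>2m}\lambda_i\le\sum_j2d_j\lambda_{2d_j}\le8L.
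$$
This is trivially true if there are no blocks. Finally, by (13),
$$
S\le2m\theta+8L\le800k\theta+10L<10^6L.\qquad∎
$$

### A.9 Proof of Theorem 4.9

(a) The gain is linear in $A$. Averaging over a uniformly random orthogonal $U$ gives
$$
\mathcal G^\circ(A)\le\frac{\operatorname{Tr}A}{n}\,\mathcal G^\star(I). \tag{14}
$$
By Theorem 4.6, this is at most $8\operatorname{Tr}A\cdot\Phi(n)/n$. Concavity gives $\frac{\Phi(n)}nI\in\mathcal K$, so Theorem 4.5(a) supplies the matching lower bound.

We have $\sum_i\lambda_i\varphi_i\le\Phi(1)\operatorname{Tr}A$, with equality for rank one. Hence $\mathcal V\asymp n\Phi(1)/\Phi(n)$. If $n\rho\le1$, then $\Phi(n)\asymp n\rho\asymp n\Phi(1)$. In general, $\Phi(1)\le\min\{1,\rho\}$ and $\Phi(n)\ge\min\{1,\rho\}\log(1+n)$. Both inequalities are tight up to constants at $\rho=1$.

(b) Put $t=\tanh(\epsilon/2)$. The hemisphere mechanism (Duchi et al., 2018) draws $y$ on the unit sphere with density $1+t\frac{\|h\|}r\operatorname{sign}\langle h,y\rangle$ relative to the uniform law. It is $\epsilon$-LDP and satisfies
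$$
\mathbb E[yy^\top\mid h]=I/n,\qquad\mathbb E[y\mid h]=\eta h,\qquad\eta=\frac tr\sqrt{\gamma_n/n}.
$$
For every $A$ and every $\mathcal D\in\mathcal P$, the estimate $\hat h=n\eta y$ therefore has gain
$$
\gamma_nt^2\operatorname{Tr}A/r^2. \tag{15}
$$

Now take the block distribution with singleton blocks, and write $w_\pm=w(\pm re_i,z)$. Then $\mathbb E[h_i\mid z]=(w_+-w_-)/(2r)$. By (7), $|w_+-w_-|$ is at most $H$ and at most $t(w_++w_-)$. Multiplying these two bounds and taking expectations gives
$$
g_i\le\frac{Ht}{2r^2}=\frac{e^\epsilon+1}{2}\cdot\frac{t^2}{r^2}.
$$
Together with (15), this proves the upper bound on $\mathcal V$.

For the lower bound take $A=e_1e_1^\top$. Applying the one-dimensional hemisphere mechanism to $h_1$ gives $\mathcal G^\star(A)\ge t^2/r^2$. Let $h$ be uniform on the sphere of radius $r$ with probability $n/r^2$, and zero otherwise. The values of $w(\cdot,z)$ lie in an interval of length at most $H$. So for every unit vector $u$,
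$$
|\langle u,\mathbb E[h\mid z]\rangle|\le\frac H2\,\mathbb E|\langle u,h\rangle|=\frac{H\sqrt{n\gamma_n}}{2r}.
$$
By (14), $\mathcal G^\circ(A)\le H^2\gamma_n/(4r^2)$. The bound follows from $t/H=1/(e^\epsilon+1)$.

(c) The function $\tanh(x)/x$ is decreasing for $x>0$, and $\frac2\pi\tanh^2(0.6)>0.18=1.2^2/8$. Thus $\gamma_nt^2>\epsilon^2/8$ for $\epsilon\le1.2$. Now compare (15) with (2). ∎

### A.10 Proof of Corollary 4.10

Sufficiency follows from Theorem 4.5(a). For necessity, take a probability vector $p$ and put $A_p=\sum_tp_tA_t$. Use the distribution $\mathcal D^\star$ for an ordered eigenbasis of $A_p$. The posterior mean is an optimal decoder for all tasks at once, so the calculation in A.6 gives
$$
\sum_tp_tb_t\le8\sum_i\lambda_i(A_p)\varphi_i\le\max_{G\in8\mathcal K}\operatorname{Tr}(A_pG).
$$
This holds for every $p$. The minimax theorem, applied to the simplex and $8\mathcal K$, gives one $G$ that meets all the targets. ∎

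### A.11 Proof of Theorem 4.11

*Upper bound.* Take $G\in\mathcal K$ with $G\succ0$, and apply Theorem 4.5(a) to $c_0G$. The vector $(c_0G)^{-1}\hat h$ is unbiased and has second moment at most $(c_0G)^{-1}$. Its average over the users has risk at most $\operatorname{Tr}(AG^{-1})/(c_0N)$.

*Lower bound.* Use $\mathcal D^\star$ in an ordered eigenbasis of $A$, and let $\delta=1/(2r\sqrt n)$. For $\vartheta\in[-\delta,\delta]^n$ define $\mathcal D_\vartheta=(1+\langle\vartheta,h\rangle)\mathcal D^\star$. By symmetry of $\mathcal D^\star$, this distribution has mean $\vartheta$ and second moment $I$.

Condition on the public randomness and the earlier messages. Relative to its law at $\vartheta=0$, the next message has density
$$
1+\langle\vartheta,\mathbb E_{\mathcal D^\star}[h\mid z]\rangle\in[\tfrac12,\tfrac32].
$$
Its Fisher information for $\vartheta_i$ is therefore at most $2g_i$, where $g_i$ is computed for that user's mechanism under $\mathcal D^\star$.

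Give $\vartheta$ the prior density $\prod_i\delta^{-1}\cos^2(\pi\vartheta_i/(2\delta))$. Let $I_i$ be the Fisher information of the transcript for $\vartheta_i$, averaged over this prior. The chain rule and Proposition 4.2 give $\sum_{i\le k}I_i\le16N\Phi(k)$.

The likelihood is a positive polynomial in $\vartheta$, so the van Trees inequality (Gill and Levit, 1995) applies. It states that
$$
\mathbb E(\hat\vartheta_i-\vartheta_i)^2\ge\frac{1}{I_i+\pi^2/\delta^2}.
$$
The assumption on $N$ gives $\pi^2/\delta^2\le N\Phi(n)/n$. Hence the positive numbers $x_i=(I_i+\pi^2/\delta^2)/(17N)$ satisfy $\sum_{i\le k}x_i\le\Phi(k)$, and the risk is at least $\frac1{17N}\sum_i\lambda_i/x_i$.

It remains to show that $\sum_i\lambda_i/x_i\ge W(A)$. Let $\bar x_i$ be the slopes of the least concave majorant of $k\mapsto\sum_{i\le k}x_i$ on $\{0,\dots,n\}$. They are positive and nonincreasing. The majorant is at most $\Phi$, so $\operatorname{diag}(\bar x)\in\mathcal K$. By convexity,
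$$
\frac1{x_i}\ge\frac1{\bar x_i}+\frac{\bar x_i-x_i}{\bar x_i^2}.
$$
On each linear piece of the majorant, $\bar x_i$ is constant and the partial sums of $\bar x_i-x_i$ are nonnegative. Since $\lambda_i$ is nonnegative and nonincreasing, summation by parts gives $\sum\lambda_i(\bar x_i-x_i)\ge0$ on that piece. Therefore $\sum_i\lambda_i/x_i\ge\sum_i\lambda_i/\bar x_i\ge W(A)$. ∎
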